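# The Efficiency Bound for Sparse Conditional Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how short a confidence interval can be when the conditional average treatment effect (CATE) is an $s$-sparse linear function of $p$ covariates. The targets are a CATE coefficient and the average treatment effect. We assume no sparsity of the outcome regressions, the propensity score, or the precision matrix. We bound the local minimax length above and below by one convex program, evaluated at tolerances just below and just above order $1/s$. Two exact results follow. First, when $s\log p=o(\sqrt n)$, the variance of inverse-variance weighted least squares is the efficiency bound if and only if the relevant column of the weighted precision matrix is close to a vector with $o(s^2)$ nonzero entries. Second, when $s\log p\asymp\sqrt n$ and $p$ grows faster than every power of $n$, the unknown support acts as an $L_2$ ball of misspecification, and we find its exact radius. The optimal weights are then no longer inverse variances. The upper bound comes from an estimator that screens at a slowly growing threshold and debiases with the difference of two best-subset fits.

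## 1 Introduction

The CATE describes how the effect of a binary treatment varies with covariates. With many covariates, it is natural to assume that the CATE is sparse even if the two outcome regressions are not (Kato and Imaizumi, 2023). For this model, Kato (2024) proposes the triple/debiased Lasso. It forms doubly robust pseudo-outcomes, fits a Lasso weighted by their inverse conditional variance $1/\sigma^2(X)$, and debiases the fit. The weights are there to minimize the asymptotic variance. For the $j$-th coefficient, the variance aimed at is $\Theta_{jj}$, where $\Theta$ is the inverse of $\mathbb E[XX^\top/\sigma^2(X)]$.

This study asks what the smallest attainable error really is. There are two difficulties.

First, weighting can destroy sparsity of the precision matrix. If the propensity score depends on many covariates, $\Theta$ can have dense columns even when the covariates are independent. Van de Geer (2019) shows that $\Theta_{jj}$ can then be beaten. She proves efficiency for special covariance matrices and leaves the general case open.

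Second, existing efficiency theory for an unknown design mostly takes $\kappa:=s\log p/\sqrt n$ to vanish. Root-$n$ inference remains possible whenever $\kappa$ is bounded (Cai and Guo, 2017), but their bounds hold only up to constants and cannot compare two weighting schemes.

We treat both difficulties with one convex program. For a coefficient, it is

$$
\mathcal L(\lambda)=\min_h\Big\{z\|h\sigma\|+\kappa\bar\sigma\|h\|\ :\ \big|\mathbb E[h(X)X]-\mathbf e_j\big|_\infty\le\lambda\Big\}.
$$

Here $z$ is the normal critical value, $\|\cdot\|$ is the $L_2$ norm, and $\bar\sigma^2$ is the harmonic mean of $\sigma^2(X)$. We prove that $\sqrt n$ times the minimax half-length lies asymptotically between $\mathcal L(\lambda^+)$ and $\mathcal L(\lambda^-)$ whenever $s\lambda^+\to\infty$ and $s\lambda^-\to0$. There is no logarithmic gap between the tolerances, and no unspecified constant in the length. We also obtain the following.

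- **An $s^2$ law.** If $\kappa\to0$, then $\Theta_{jj}$ is the efficient variance exactly when $\Theta\mathbf e_j$ is $\ell_2$-close to an $o(s^2)$-sparse vector. In particular, the Cramér–Rao bound over $s$-sparse directions is in general unattainable.
- **The exact cost of critical sparsity.** Let $\kappa\asymp1$ and $\log n=o(\log p)$. Under the corresponding $s^2$ condition, the optimal weights are $1/(\sigma^2(X)+\nu)$ with $\nu>0$. With constant variance, the critical value $z$ for a coefficient must be replaced by exactly $z+\kappa$.

The lower bound shows that mixtures of sparse models imitate both dense linear CATEs and nonlinear ones. The upper bound removes the usual factor $\sqrt{\log p}$ from the tolerance by screening, and obtains the sharp bias constant by polarization.

**Organization.** Section 2 sets out the model and the criterion. Section 3 constructs the estimator. Section 4 states the results, and Section 5 compares them with earlier work. The appendices contain the remaining proofs.

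## 2 Problem Setting

All objects may depend on the sample size $n$, except the constant $C_0$ and the level $\alpha\in(0,1/2)$. Let $z=\Phi^{-1}(1-\alpha)$.

### 2.1 Potential Outcomes and Observations

A unit has covariates $X\in\mathbb R^p$, a treatment $D\in\{0,1\}$, and potential outcomes $(Y(1),Y(0))$ that are independent of $D$ given $X$. We observe $n$ independent copies of $O=(Y,D,X)$, where $Y=Y(D)$. For a law $P$, write $\mu_P(d)(x)=\mathbb E_P[Y\mid D=d,X=x]$ and $\pi_P(d\mid x)=P(D=d\mid X=x)$. We study efficiency at a reference law $P_0$, indicated by the subscript $0$.

### 2.2 CATE

The CATE is $f_P=\mu_P(1)-\mu_P(0)$. Define the pseudo-outcome

$$
Q(O;\mu,\pi)=\frac{D\{Y-\mu(1)(X)\}}{\pi(1\mid X)}-\frac{(1-D)\{Y-\mu(0)(X)\}}{\pi(0\mid X)}+\mu(1)(X)-\mu(0)(X).
$$

Let $\varepsilon=Q(O;\mu_0,\pi_0)-f_0(X)$, so that $\mathbb E_0[\varepsilon\mid D,X]=0$. Put

$$
\sigma^2(X)=\mathbb E_0[\varepsilon^2\mid X],\qquad w=1/\sigma^2,\qquad \bar\sigma^2=1/\mathbb E_0w,\qquad \Theta=(\mathbb E_0[wXX^\top])^{-1}.
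$$

**Assumption 2.1.** Under $P_0$, we have $|Y|\le C_0$, $\pi_0(d\mid X)\ge1/C_0$ for both $d$, and $\sigma^2(X)\ge1/C_0$.

**Assumption 2.2.** The first coordinate of $X$ equals one. Each coordinate satisfies $|X_k|\le C_0$ and $\mathbb E_0X_k^2=1$. The eigenvalues of $\mathbb E_0XX^\top$ lie in $[1/C_0,C_0]$. For every matrix $A$, $\mathrm{Var}_0(X^\top AX)\le C_0\|A\|_F^2$.

The last condition holds for an intercept together with independent, centered, bounded coordinates. It is preserved by linear maps of bounded operator norm.

### 2.3 Sparse Models and the Efficiency Criterion

Let $s\le p$, $K=s\log p$, and $\kappa=K/\sqrt n$.

**Assumption 2.3.** We have $s\to\infty$ and $f_0(X)=X^\top\beta_0$ with $|\beta_0|_0=o(s)$. Moreover, either

- (a) $\kappa\to0$, or
- (b) $\kappa\le C_0$ and $\log n=o(\log p)$.

Let $\epsilon_n=(\log p)^{-1/4}$. The local model $\mathcal P_n$ consists of all laws $P$ with $\pi_P=\pi_0$ that satisfy

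$$
\|dP/dP_0-1\|_\infty\le\epsilon_n,\qquad f_P(X)=X^\top\beta_P,\qquad |\beta_P|_0\le s. \tag{1}
$$

In particular, the covariate law is unknown. The target is

$$
\theta(P)=\ell^\top\beta_P+m\,\mathbb E_Pf_P(X).
$$

We take $(m,\ell)=(0,\mathbf e_j)$ for a coefficient and $(m,\ell)=(1,0)$ for the average treatment effect (ATE). Put $V=m\,\mathrm{Var}_0f_0(X)$.

Following Huber (1968), we measure efficiency by the shortest equal-tailed interval. Let $R_n^*$ be the infimum of the numbers $R$ for which some estimator $\hat\theta$, possibly randomized, satisfies

$$
P\big(\hat\theta>\theta(P)+R\big)\le\alpha,\qquad P\big(\hat\theta<\theta(P)-R\big)\le\alpha\qquad\text{for all }P\in\mathcal P_n.
$$

In a regular model with efficient variance $v$, this criterion gives $z\sqrt{v/n}$. It imposes neither regularity nor asymptotic linearity on the estimator.

**Notation.** The index $i$ refers to observations, and $j,k,l$ refer to coordinates. We write $|v|_q$ for vector norms and $|v|_0$ for the number of nonzero entries. For functions, $\|h\|_q$ is the $L_q(P_0)$ norm and $\|h\|=\|h\|_2$. Constants $C$ do not depend on $n$. "With high probability" means with probability tending to one.

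## 3 Screened Polarization for CATE Inference

This section defines the population program and an estimator that attains its value.

### 3.1 The Population Program

For $0\le\lambda\le1/2$, define

$$
\mathcal L(\lambda)=\min_h\Big\{z\sqrt{V+\|(m+h)\sigma\|^2}+\kappa\bar\sigma\|h\|\ :\ \big|\mathbb E_0[hX]-\ell\big|_\infty\le\lambda\Big\}, \tag{2}
$$

where $h$ ranges over square-integrable functions of $X$. For a minimizer $h$, set

$$
c=\frac{z}{\sqrt{V+\|(m+h)\sigma\|^2}},\qquad u=c\,\sigma^2(m+h).
$$

The optimality conditions state that, for some function $g$ and some *multiplier* $\delta\in\mathbb R^p$,

$$
u=X^\top\delta+g,\quad \|g\|\le\kappa\bar\sigma,\quad \mathbb E_0[hg]=-\kappa\bar\sigma\|h\|,\quad \delta^\top(\ell-\mathbb E_0[hX])=\lambda|\delta|_1. \tag{3}
$$

The function $u$ will be the least favorable perturbation of the CATE. Appendix A gives the details.

### 3.2 Estimated Pseudo-Outcomes

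Let $\hat\mu,\hat\pi,\hat\sigma^2$ and $\hat V\ge0$ be computed from independent data, on which we condition. Put $\hat Q_i=Q(O_i;\hat\mu,\hat\pi)$ and $\hat w=1/\hat\sigma^2$. We use the product-rate condition of double machine learning (Chernozhukov et al., 2018).

**Assumption 3.1.** The functions $\hat\mu,1/\hat\pi,\hat\sigma^2,\hat w$ are uniformly bounded. For both $d$, the errors $\|\hat\mu(d)-\mu_P(d)\|$ and $\|\hat\pi(d\mid\cdot)-\pi_P(d\mid\cdot)\|$ tend to zero, and their product is $o(n^{-1/2})$. Also $\|\hat\sigma^2-\sigma^2\|+|\hat V-V|\to0$.

### 3.3 Screening

Fix a small constant $\eta>0$, a large constant $M$, and a tolerance $\lambda$ with $s\lambda\to0$. Choose $t\to\infty$ so slowly that $t^2s\lambda\to0$ and $t=o(\log p)$. Set aside $n'=\lceil n/t\rceil$ observations as a pilot sample, and write $\mathbb P'$ for their average.

Let $\bar\beta$ minimize $|\mathbb P'[X(\hat Q-X^\top b)]|_\infty$ over $|b|_0\le s$. For each $k$, let the weights $\gamma^{(k)}\in[-M,M]^{n'}$ minimize $|\mathbb P'[\gamma X]-\mathbf e_k|_\infty$. Define

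$$
\tilde\beta_k=\bar\beta_k+\mathbb P'\big[\gamma^{(k)}(\hat Q-X^\top\bar\beta)\big],\qquad \hat J=\{k:\sqrt n\,|\tilde\beta_k|>t^2\}.
$$

The threshold may grow far more slowly than $\sqrt{\log p}$, so $\hat J$ may contain many null coordinates. We need only that each null coordinate is selected with small probability.

From now on, $n$ denotes the number of remaining observations. This changes $\sqrt n$ and $\kappa$ by a factor $1+o(1)$.

### 3.4 Choice of the Weights

Let $G=n^{-1}\sum_i\hat w(X_i)X_iX_i^\top$. For sets $T,T'$ of coordinates, define the nonnegative quadratic forms

$$
q_T(v)=v_T^\top G_{TT}^{-1}v_T,\qquad q_{T\mid T'}=q_{T\cup T'}-q_{T'},
$$

with $q_\emptyset=0$. The inverses used below exist with high probability; otherwise the output is arbitrary. Let $N$ be the norm whose unit ball is the symmetric convex set

$$
\mathcal U=\Big\{v:\ \sum_{|T|=s}e^{q_{T\mid T'}(v)/2}\le e^{(1+\eta)K}\ \text{ for all }|T'|\le s\Big\}.
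$$

For $h\in\mathbb R^n$ and $a\in\mathbb R^p$, define the imbalance $\xi(h,a)=\sqrt n\,(n^{-1}\sum_ih_iX_i-\ell-a)$. Minimize

$$
F(h,a)=z\Big\{\hat V+\eta+\frac1n\sum_i(m+h_i)^2\hat\sigma^2(X_i)\Big\}^{1/2}+(1+2\eta)\,\kappa\,N\big(\xi(h,a)\big) \tag{4}
$$

subject to $|h|_\infty\le M$, $|a|_\infty\le\lambda$, and $a_k=0$ for $k\in\hat J$. Write $(\hat h,\hat a)$ for a minimizer and $\hat F$ for the minimum. Put $\hat\xi=\xi(\hat h,\hat a)$ and $\hat r=N(\hat\xi)$.

### 3.5 Debiasing by Polarization

The weighted mean of the pseudo-outcomes carries the bias $\hat\xi^\top\beta_P/\sqrt n$. We estimate this inner product from two best-subset explained sums of squares. Let

$$
S=n^{-1/2}\sum_i\hat w(X_i)X_i\hat Q_i,\qquad \Psi(v)=\max_{|T|=s}q_T(v).
$$

The *screened polarization estimator* is

$$
\hat\theta=\frac1n\sum_i(m+\hat h_i)\hat Q_i-\frac{\hat r}{4n}\Big\{\Psi(S+\hat\xi/\hat r)-\Psi(S-\hat\xi/\hat r)\Big\}. \tag{5}
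$$

The second term is zero if $\hat r=0$.

### 3.6 Summary

**Algorithm 1 (Screened polarization).**

1. Form the pseudo-outcomes $\hat Q_i$.
2. Compute $\hat J$ on the pilot sample.
3. Solve (4) using the covariates of the remaining sample.
4. Compute (5) and report $\hat\theta\pm\hat F/\sqrt n$.

Apart from the nuisance estimates, the algorithm uses no knowledge of $P_0$.

## 4 Theoretical Properties

Assumptions 2.1–2.3 are in force throughout this section.

### 4.1 The Efficiency Bound

**Theorem 4.1.** For all $\lambda^-,\lambda^+\in[0,1/2]$ with $s\lambda^-\to0$ and $s\lambda^+\to\infty$,

$$
\mathcal L(\lambda^+)-o(1)\ \le\ \sqrt n\,R_n^*\ \le\ \mathcal L(\lambda^-)+o(1).
$$

In particular, if $\mathcal L(1/(xs))-\mathcal L(x/s)\to0$ for every fixed $x>1$, then $\sqrt nR_n^*=\mathcal L(1/s)+o(1)$.

The theorem rests on two results. The first, proved in Appendix B, allows an unknown propensity score.

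**Theorem 4.2 (Attainment).** Let $s\lambda\to0$ and $\epsilon>0$. There are constants $\eta,M$ such that the following holds along every sequence of laws satisfying (1) and Assumption 3.1. With high probability $\hat F\le\mathcal L(\lambda)+\epsilon$, and for each sign,

$$
\limsup_n P\big(\pm\sqrt n(\hat\theta-\theta(P))>\hat F\big)<\alpha.
$$

For the second result, take functions $\rho,\Delta$ of $X$ with $\mathbb E_0\rho=1$ and with $\rho-1$ and $\Delta$ uniformly small. Let $P[\rho,\Delta]$ have density

$$
\rho(X)\{1+\Delta(X)w(X)\varepsilon\}
$$

with respect to $P_0$. This law has covariate density $\rho$, propensity score $\pi_0$, and CATE $f_0+\Delta$. The next theorem is proved in Appendix C.

**Theorem 4.3 (Sparse mixtures imitate dense and nonlinear effects).** Fix $\eta\in(0,1)$. Let $\varphi$ and $g$ be uniformly bounded functions of $X$ with $\mathbb E_0\varphi=0$. Suppose that

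$$
|\delta|_2=O(1),\qquad|\delta|_1=o(s),\qquad\|g\|\le(1-\eta)\kappa\bar\sigma.
$$

Put $\tilde P=P[1+\varphi/\sqrt n,\ (X^\top\delta+g)/\sqrt n]$. There are priors $\Pi$ on $\mathcal P_n$ such that

$$
\mathrm{TV}\Big(\int P^n\,d\Pi(P),\ \tilde P^n\Big)\to0.
$$

Moreover, $\sqrt n(\beta_{P,j}-\beta_{0,j})-\delta_j$ and $\sqrt n(\mathbb E_Pf_P-\mathbb E_{\tilde P}f_{\tilde P})$ tend to zero in $\Pi$-probability.

*Proof of Theorem 4.1.* The choice $(\hat\mu,\hat\pi,\hat\sigma^2,\hat V)=(\mu_0,\pi_0,\sigma^2,V)$ satisfies Assumption 3.1 throughout $\mathcal P_n$. Theorem 4.2, applied to nearly worst-case sequences, gives the upper bound.

For the lower bound, take $c,u,\delta,g$ from (3) at $\lambda=\lambda^+$. Lemma A.2 gives $|\delta|_2+\|g\|_4\le C$ and $|\delta|_1\le C/\lambda^+=o(s)$. Put

$$
\varphi=cm(f_0-\mathbb E_0f_0),\qquad g_M=g\,1\{|g|\le M\},
$$

so that $\|g-g_M\|\le C/M$. Apply Theorem 4.3 to $\pm(1-\eta)(\varphi,\delta,g_M)$, obtaining laws $\tilde P_\pm$ and priors $\Pi_\pm$.

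The scores of $\tilde P_\pm$ are $\pm(1-\eta)\{\varphi+(X^\top\delta+g_M)w\varepsilon\}$. They have bounded fourth moments. By (6), their variance is $I=(1-\eta)^2z^2+O(1/M)$. Take $M$ so large that $\sqrt I\le(1-\eta/2)z$. By local asymptotic normality, every test of $\tilde P_+^n$ against $\tilde P_-^n$ has total error at least $2\Phi(-\sqrt I)-o(1)$. This exceeds $2\alpha$ by a fixed amount. By Theorem 4.3, the same holds for the two mixtures.

Under $\Pi_\pm$, the quantity $\sqrt n\{\theta(P)-\theta(P_0)\}$ concentrates at $\pm d_n$. By (6),

$$
d_n\ge(1-\eta)\mathcal L(\lambda^+)-C/M.
$$

Suppose that $\sqrt nR_n^*\le d_n-\epsilon$ along a subsequence. For a nearly optimal $\hat\theta$, the test $1\{\hat\theta>\theta(P_0)\}$ would then have total error at most $2\alpha+o(1)$, a contradiction. Let $M\to\infty$ and then $\eta\to0$.

The last assertion follows by letting $x\to\infty$ slowly, since $\mathcal L$ is monotone. ∎

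### 4.2 Efficiency of Inverse-Variance Weighting

Call a sequence of vectors *$s^2$-compressible* if it is within $o(1)$, in $\ell_2$, of vectors with $o(s^2)$ nonzero entries.

**Theorem 4.4.** Let $\kappa\to0$, and let the target be $\beta_{P,j}$. Then $\sqrt nR_n^*\le z\sqrt{\Theta_{jj}}+o(1)$. Moreover,

$$
\sqrt n\,R_n^*=z\sqrt{\Theta_{jj}}+o(1)\quad\Longleftrightarrow\quad\Theta\mathbf e_j\text{ is }s^2\text{-compressible}.
$$

The proof is in Appendix D. This equivalence holds even when the two sides of Theorem 4.1 differ.

**Example.** Let $\kappa\to0$, let the coordinates after the intercept be independent random signs, and let $j=1$. Choose the propensity score and a constant outcome variance so that

$$
w(X)=1+\tfrac12\operatorname{sign}(X_2+\dots+X_{d+1}),\qquad d\text{ odd},\ d\to\infty.
$$

Then $\mathbb E_0[wXX^\top]=I_p+\mathbf e_1v^\top+v\mathbf e_1^\top$, where $v$ has $d$ equal nonzero entries and $|v|_2^2\to0.159\ldots$. Hence $\Theta_{11}=1/(1-|v|_2^2)\to1.189\ldots$.

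If $d=o(s^2)$, this is the efficient variance. If $d/s^2\to\infty$, the efficient variance is $1$. Indeed, $h=w$ is then feasible at a tolerance $o(1/s)$, and every feasible $h$ has $\|h\sigma\|\ge1-\lambda$. In contrast, the Cramér–Rao bound over $s$-sparse directions tends to $1$ as soon as $d/s\to\infty$. It is therefore unattainable throughout $s\ll d\ll s^2$.

### 4.3 Critical Sparsity

**Corollary 4.5.** Suppose that some multiplier of (2) at $\lambda=0$ is $s^2$-compressible. Then $\sqrt nR_n^*=\mathcal L(0)+o(1)$. If the minimizer $h$ is nonzero, then for some vector $b$,

$$
m+h=\frac{X^\top b}{\sigma^2(X)+\nu},\qquad \nu=\frac{\kappa\bar\sigma}{c\|h\|}.
$$

Two cases have closed forms.

1. If $\sigma^2$ is constant and $\Theta\mathbf e_j$ is $s^2$-compressible, then for the $j$-th coefficient,
$$
\sqrt n\,R_n^*=\Big(z+\frac{s\log p}{\sqrt n}\Big)\sqrt{\Theta_{jj}}+o(1).
$$
2. For the ATE, let $V_H=V+\mathbb E_0\sigma^2$ be the nonparametric bound of Hahn (1998). If $\kappa\ge z\{\mathrm{Var}_0(\sigma^2)/V_H\}^{1/2}/\bar\sigma$, then $\sqrt nR_n^*=z\sqrt{V_H}+o(1)$.

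*Proof.* The first claim follows from Theorem 4.1 with $\lambda^-=0$ and Lemma A.3. If $h\ne0$, then (3) gives $g=-c\nu h$. Thus $(\sigma^2+\nu)(m+h)=X^\top\delta/c+\nu m$, which is linear in $X$.

In case 1, the objective is $(z+\kappa)\|h\sigma\|$. The minimizer is $wX^\top\Theta\mathbf e_j$, and $\delta$ is a bounded multiple of $\Theta\mathbf e_j$. In case 2, conditions (3) hold with $h=0$, $g=c(\sigma^2-\mathbb E_0\sigma^2)$, and $\delta=c(\mathbb E_0\sigma^2)\mathbf e_1$. ∎

The optimal linear term is thus that of least squares with weights $1/(\sigma^2+\nu)$. For the ATE, the gain from the sparse linear model disappears at a finite value of $\kappa$.

### 4.4 On the Conditions

The results have the following limits.

- When $\mathcal L$ falls by a nonvanishing amount at tolerances of exact order $1/s$, Theorem 4.1 only brackets the minimax length.
- When $\kappa$ does not vanish, we need $\log n=o(\log p)$. We make no claim about the constant for polynomial $p$. Theorem 4.4 has no such restriction.
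- Covariates and outcomes are bounded.
- Algorithm 1 uses $s$ and enumerates supports. It establishes what is statistically possible, and it does not run in polynomial time.

The treatment enters the proofs only through $Q$. Taking $Q=Y$ gives the same results for bounded heteroscedastic linear regression.

## 5 Related Work

The debiased Lasso is due to Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Kato (2024) combines it with doubly robust pseudo-outcomes and inverse-variance weights, assuming $\kappa\to0$ and sparse rows of $\Theta$. Our pilot estimates use residual balancing, as in Athey, Imbens and Wager (2018).

The closest work on efficiency is Janková and van de Geer (2018) and van de Geer (2019). They derive Cramér–Rao bounds from directions that stay inside the sparse model. For Gaussian designs, van de Geer attains such a bound when the nodewise regression has an $O(s)$-sparse approximation whose residual correlations are $o(1/(s\sqrt{\log p}))$. In our setting, the corresponding orders are $o(s^2)$ and $o(1/s)$, and Theorem 4.4 also gives a converse.

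An elbow at $s^2$ coordinates is known in minimax rates for linear functionals of sparse vectors (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017). Xie and Huang (2025, 2026) treat general loadings. In our problem the rate is $n^{-1/2}$ throughout, and the elbow decides the variance.

Ren et al. (2015) and Cai and Guo (2017) obtain the term $s\log p/n$ up to constants by perturbing two parameters on a common random support. The second stage of Appendix C builds on that idea and on the truncated second-moment method (Ingster, 1997). The first stage is a total-variation version of Maurey's sampling argument (Pisier, 1981). Appendix D uses a deconvolution kernel of the kind used by Jin (2008).

Programs that trade worst-case bias against standard deviation are classical for convex parameter spaces (Donoho, 1994; Armstrong, Kolesár and Kwon, 2020). Sparsity is not a convex restriction. Theorem 4.3 identifies the convex set that takes its place.

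## 6 Conclusion

This study derived an efficiency bound for sparse CATE models without sparsity of the precision matrix. At the root-$n$ scale, an $s$-sparse model behaves like an $\ell_1$ ball of linear perturbations with radius of order $s$. At critical sparsity and superpolynomial dimension, it also imitates an $L_2$ ball of arbitrary perturbations with radius $\bar\sigma s\log p/\sqrt n$. The first ball determines when the weighted least squares variance is efficient. The second determines how the weights must change.

## Appendix A. Details of the Population Program

**Lemma A.1.** Let $\|dP/dP_0-1\|_\infty\le1/2$.

1. $\|X^\top v\|_4\le C|v|_2$ and $|\mathbb E_P[hX]|_2\le C\|h\|$.
2. For each $v\in\mathbb R^p$ there is a function $r$ of $X$ with $\|r\|_\infty\le C|v|_2$ and $\mathbb E_P[rX]=v$.
3. If $\mathbb E_0h=0$, then $\|\mathbb E_0[hXX^\top]\|_F\le C\|h\|$.

*Proof.* Part 1 follows from Assumption 2.2 with $A=vv^\top$ and from Cauchy–Schwarz. Part 1 and Hölder's inequality give $\mathbb E_P|X^\top b|\ge|b|_2/C$. So the functional $X^\top b\mapsto v^\top b$ has norm at most $C|v|_2$ on a subspace of $L_1(P_X)$, and Hahn–Banach gives part 2. Part 3 follows from $\mathbb E_0[hX^\top AX]=\mathrm{Cov}_0(h,X^\top AX)\le C\|h\|\|A\|_F$. ∎

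The next two lemmas hold for any bounded value of $\kappa\ge0$ in (2).

**Lemma A.2.** Program (2) has a minimizer, and (3) characterizes minimizers among feasible functions. Every solution satisfies $\mathcal L(\lambda)+\|h\|_4+\|g\|_4+|\delta|_2+\lambda|\delta|_1\le C$ and

$$
c^2V+\|u/\sigma\|^2=z^2,\qquad cV+m\mathbb E_0u+\ell^\top\delta=\mathcal L(\lambda)+\lambda|\delta|_1. \tag{6}
$$

*Proof.* The objective is convex, continuous and coercive. The feasible set is defined by finitely many continuous linear constraints and contains $wX^\top\Theta\ell$. So a minimizer exists, and $\mathcal L(\lambda)+\|h\|\le C$. The constraint on coordinate $j$, or on the intercept for the ATE, gives $\|m+h\|\ge1/2$. Hence $c\asymp1$.

The first term of the objective has gradient $u$. In (3), $-g$ is a subgradient of the second term, and $-X^\top\delta$ belongs to the normal cone of the feasible set. Thus (3) is the usual necessary and sufficient condition.

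The first identity in (6) is the definition of $c$. The second follows from

$$
\mathcal L(\lambda)=cV+\mathbb E_0[(m+h)u]-\mathbb E_0[hg]=cV+m\mathbb E_0u+\delta^\top\mathbb E_0[hX].
$$

Since $\|X^\top\delta\|\le\|u\|+\|g\|\le C$, we have $|\delta|_2\le C$. Then (6) gives $\lambda|\delta|_1\le C$. Finally, $hg\le0$ pointwise and $c\sigma^2h-g=X^\top\delta-cm\sigma^2$. So $|h|+|g|\le C(1+|X^\top\delta|)$, and Lemma A.1 bounds the fourth moments. ∎

**Lemma A.3.** If a multiplier at $\lambda=0$ is $s^2$-compressible, then $\mathcal L(\lambda^+)=\mathcal L(0)+o(1)$ for some $\lambda^+\le1/2$ with $s\lambda^+\to\infty$.

*Proof.* Take $c,u,g,\delta$ at tolerance $0$, and let $h'$ be a minimizer at tolerance $\lambda$. Cauchy–Schwarz and (6) give

$$
\mathcal L(\lambda)\ge cV+\mathbb E_0[(m+h')u]-\mathbb E_0[h'g]=\mathcal L(0)+\delta^\top(\mathbb E_0[h'X]-\ell).
$$

Let $\delta'$ be the sparse approximation of $\delta$. The last term is at least $-\lambda|\delta'|_1-C|\delta-\delta'|_2$. Since $|\delta'|_1\le|\delta'|_0^{1/2}|\delta'|_2=o(s)$, we can choose $\lambda$ with $s\lambda\to\infty$ and $\lambda|\delta'|_1\to0$. ∎

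## Appendix B. Proof of Theorem 4.2

Constants may depend on $\eta$ and $M$ unless stated otherwise. Write $\beta=\beta_P$ and

$$
\hat Q_i=X_i^\top\beta+B(X_i)+\hat\varepsilon_i,\qquad\mathbb E_P[\hat\varepsilon_i\mid X_i]=0.
$$

All terms are bounded. The doubly robust identity gives $|B|\le C\sum_d|\hat\mu(d)-\mu_P(d)|\,|\hat\pi(d\mid\cdot)-\pi_P(d\mid\cdot)|$. Let $\tilde\sigma^2(X)=\mathbb E_P[\hat\varepsilon^2\mid X]$. By (1) and Assumption 3.1,

$$
\mathbb E_P|B|=o(n^{-1/2}),\qquad\|\tilde\sigma^2-\hat\sigma^2\|\to0. \tag{7}
$$

Let $H=\mathbb E_0[\hat wXX^\top]$ and $G'=n^{-1}\sum_i(\hat w^2\tilde\sigma^2)(X_i)X_iX_i^\top$. The eigenvalues of $H$ are bounded above and away from zero. By Hoeffding's inequality, all entries of $G$ and $G'$ are within $C\sqrt{\log p/n}$ of their means on a high-probability event $\mathcal E$. Note that $s\sqrt{\log p/n}=\kappa/\sqrt{\log p}\to0$. With (7) and Lemma A.1, this shows that on $\mathcal E$,

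$$
\max_{|U|\le2s}\big\{\|G_{UU}-H_{UU}\|_{\rm op}+\|G'_{UU}-H_{UU}\|_{\rm op}\big\}=o(1). \tag{8}
$$

In particular $q_U(v)\le Cs|v|_\infty^2$ for $|U|\le2s$. There are at most $e^K$ sets of size $s$, so

$$
N(v)\le C|v|_\infty/\sqrt{\log p}. \tag{9}
$$

### B.1 Screening

**Lemma B.1.** For large $M$, we have $\sqrt n\,|\beta_{\hat J^c}|_1=O_P(st^2)$. If $a$ is nonrandom with $|a|_2\le C$ and $|a|_\infty\le1/s$, then $|a_{\hat J}|_2=o_P(1)$.

*Proof.* Put $\tau=\sqrt{\log p/n'}$. Then $s\tau\to0$, because $t=o(\log p)$. By Hoeffding's inequality and (7), the following hold on a high-probability event $\mathcal E'$:

- The $2s$-sparse eigenvalues of $\mathbb P'XX^\top$ are bounded below.
- $|\mathbb P'[X(\hat Q-X^\top\beta)]|_\infty\le C\tau$ and $\sqrt n\,\mathbb P'|B|\le1$.
- $\max_k|\mathbb P'[\gamma^{(k)}X]-\mathbf e_k|_\infty\le C\tau$. Here we compare with the weights from Lemma A.1(2).

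On $\mathcal E'$, the definition of $\bar\beta$ gives $|\bar\beta-\beta|_2^2\le C\tau|\bar\beta-\beta|_1$. Therefore

$$
|\bar\beta-\beta|_1\le Cs\tau. \tag{10}
$$

Next,

$$
\tilde\beta_k-\beta_k=\mathbb P'[\gamma^{(k)}(\hat\varepsilon+B)]+(\mathbf e_k-\mathbb P'[\gamma^{(k)}X])^\top(\bar\beta-\beta).
$$

So on $\mathcal E'$ we have $\sqrt n|\tilde\beta_k-\beta_k|\le|Z_k|+Ct$, where $Z_k=\sqrt n\,\mathbb P'[\gamma^{(k)}\hat\varepsilon]$ and $\mathbb EZ_k^2\le Ct$.

An unselected coordinate thus satisfies $\sqrt n|\beta_k|\le t^2+Ct+|Z_k|$. Summing over the support proves the first claim. If $\beta_k=0$, then $P(k\in\hat J,\mathcal E')\le C/t^3$. Hence $\mathbb E[|a_{\hat J}|_2^2;\mathcal E']\le1/s+C/t^3\to0$. ∎

### B.2 Concentration of the Imbalance

**Lemma B.2.** Let $W=n^{-1/2}\sum_iW_i$, where the $W_i$ are independent centered vectors of dimension at most $2s$ with $|W_i|_\infty\le C$. Suppose that $0\preceq A\preceq CI$ and $A^{1/2}\mathrm{Cov}(W)A^{1/2}\preceq(1+o(1))I$. Then, uniformly over $0\le x\le CK$,

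$$
P(W^\top AW>x)\le e^{-x/2+o(K)}.
$$

*Proof.* For a unit vector $v$, Bernstein's inequality gives

$$
P(v^\top A^{1/2}W>y)\le\exp\Big\{-\frac{y^2}{2+o(1)+Cy\sqrt{s/n}}\Big\}.
$$

For $y^2\le CK$, we have $y\sqrt{s/n}\le C\kappa/\sqrt{\log p}\to0$. Take a union bound over a net of the sphere with mesh $1/\log p$. Its size is at most $(3\log p)^{2s}=e^{o(K)}$. ∎

**Lemma B.3.** Let $h$ be a nonrandom function with $|h|\le M$, and let $\xi=n^{-1/2}\sum_i\{h(X_i)X_i-\mathbb E_P[hX]\}$. Then

$$
\kappa N(\xi)\le\kappa\bar\sigma\|h\|+o_P(1).
$$

*Proof.* Work on $\mathcal E$ and on the high-probability event $|\xi|_\infty\le C\sqrt{\log p}$. Under Assumption 2.3(a), the claim follows from (9).

Assume (b). Put $r_0^2=\|h\|^2/\mathbb E_0\hat w=\bar\sigma^2\|h\|^2+o(1)$, and let $r=r_0+\epsilon$ for a fixed $\epsilon>0$. It suffices to show that $\xi/r\in\mathcal U$ with high probability.

Join coordinates $k$ and $l$ if $|H_{kl}|>1/n$. This graph has degree at most $Cn^2$. Let $J_0$ be the set of rows of $\mathbb E_0[(h^2-r_0^2\hat w)XX^\top]$ that contain an entry exceeding $1/n$ in absolute value. Lemma A.1(3) gives $|J_0|\le Cn^2$.

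Given $T$ and $T'$, split the components of the graph induced on $T\cup T'$ into three groups:

- $U_1$ is the union of the components meeting $J_0$.
- $U_2$ is the union of the other components meeting $T$.
- $U_3\subset T'$ is the remainder.

Write $\bar q_U=\xi_U^\top H_{UU}^{-1}\xi_U$. Deleting the entries of $H$ between these groups changes the submatrix by at most $2s/n$ in operator norm. Also $|\xi_{T\cup T'}|_2^2\le CK$ and $q_{T'}\ge q_{U_3}$. With (8), this gives, uniformly in $T$ and $T'$,

$$
q_{T\mid T'}(\xi)\le\bar q_{U_1}+\bar q_{U_2}+o(K). \tag{11}
$$

The elements of $U_1$ can be listed so that each lies in $J_0$ or is adjacent to an earlier one. Hence there are at most $(Csn^2)^{2s}=e^{o(K)}$ possible sets $U_1$. This is where $\log n=o(\log p)$ enters. Lemma B.2, with $A$ a small multiple of $H_{U_1U_1}^{-1}$, and a union bound give $\max\bar q_{U_1}=o_P(K)$.

In the same way, for each $T$ there are $e^{o(K)}$ possible sets $U_2$ as $T'$ varies. Each avoids $J_0$, so $\mathrm{Cov}_P(\xi_{U_2})\preceq r^2H_{U_2U_2}$ for large $n$. Integrating the bound of Lemma B.2 up to $CK$ shows that $\exp\{\bar q_{U_2}/(2r^2)\}$ has expectation at most $e^{o(K)}$ on our event. By Markov's inequality, with high probability,

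$$
\sum_T\sum_{U_2}\exp\{\bar q_{U_2}/(2r^2)\}\le e^{(1+\eta/2)K}.
$$

With (11), this verifies the inequality defining $\mathcal U$ for all $T'$ at once. ∎

### B.3 Length

Let $h^*$ minimize (2), and put $a^*=\mathbb E_0[h^*X]-\ell$. Let $a$ equal $a^*$ outside $\hat J$ and zero on $\hat J$. By Lemma B.1, $|a-a^*|_2=o_P(1)$.

By Lemma A.2, truncating $h^*$ at $M/2$ changes it by at most $C/M$ in $L_2$. Correct the truncated function using Lemma A.1(2). For large $M$, we obtain with high probability a function $h$ such that

$$
|h|\le M,\qquad\mathbb E_P[hX]=\ell+a,\qquad\|h-h^*\|\le C/M+o_P(1).
$$

It depends on the data only through the pilot sample. Use $h_i=h(X_i)$ and $a$ in (4), and condition on the pilot. Lemma B.3 and the law of large numbers give

$$
\hat F\le\mathcal L(\lambda)+C(\sqrt\eta+1/M)+o_P(1).
$$

In this subsection $C$ does not depend on $\eta$ or $M$. This proves the length claim.

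### B.4 Bias

Condition on the pilot sample and on covariates in $\mathcal E$. We may assume $\hat r>0$. Put $v=\hat\xi/\hat r\in\mathcal U$ and $b=\sqrt n\beta$. Let $T_0$ be a set of size $s$ containing the support of $\beta$.

Write $S=Gb+\tilde\zeta$ and $\zeta=n^{-1/2}\sum_i\hat w(X_i)X_i\hat\varepsilon_i$. By (7), $|\tilde\zeta-\zeta|_\infty=o_P(1)$. The conditional covariance of $\zeta$ is $G'$.

For $U\supset T_0$ and any vector $x$,

$$
q_U(Gb+x)=b^\top Gb+2x^\top b+q_U(x).
$$

Since $q_{T_0}\le\Psi\le\max_Tq_{T\cup T_0}$, it follows that

$$
\Psi(S\pm v)=b^\top Gb+2(\tilde\zeta\pm v)^\top b+q_{T_0}(\tilde\zeta\pm v)+\Omega_\pm, \tag{12}
$$

where $0\le\Omega_\pm\le\max_Tq_{T\mid T_0}(\tilde\zeta\pm v)$.

By (8), Lemma B.2 applies to each $q_{T\mid T_0}(\zeta)$. Since $v\in\mathcal U$,

$$
P\Big(\max_T\{q_{T\mid T_0}(\zeta)+q_{T\mid T_0}(v)\}>(2+3\eta)K\Big)\le e^{-(1+3\eta/2)K+o(K)}\sum_Te^{q_{T\mid T_0}(v)/2}\to0.
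$$

Any nonnegative quadratic form satisfies $q(x\pm y)\le2q(x)+2q(y)$. Hence both $\Omega_\pm$ lie in $[0,(4+6\eta)K+o_P(K)]$. Also $q_{T_0}(\tilde\zeta)=O_P(s)$ and $q_{T_0}(v)\le CK$, so

$$
q_{T_0}(\tilde\zeta+v)-q_{T_0}(\tilde\zeta-v)=O_P(\sqrt{sK})=o_P(K).
$$

Subtract the two equations (12). With high probability,

$$
\big|\tfrac14\{\Psi(S+v)-\Psi(S-v)\}-v^\top b\big|\le(1+2\eta)K.
$$

By definition, $n^{-1/2}\sum_i\hat h_iX_i^\top\beta=\sqrt n(\ell+\hat a)^\top\beta+\hat\xi^\top\beta$. Lemma B.1 gives $\sqrt n\,\hat a^\top\beta=O_P(\lambda st^2)=o_P(1)$. Substituting in (5) and using (7), we obtain with high probability

$$
\big|\sqrt n(\hat\theta-\theta(P))-Z-Z'\big|\le(1+2\eta)\kappa\hat r+o_P(1), \tag{13}
$$

where

$$
Z=\frac m{\sqrt n}\sum_i\{f_P(X_i)-\mathbb E_Pf_P\},\qquad Z'=\frac1{\sqrt n}\sum_i(m+\hat h_i)\hat\varepsilon_i.
$$

### B.5 Coverage

Let $\varsigma^2=n^{-1}\sum_i(m+\hat h_i)^2\hat\sigma^2(X_i)$. Both $\varsigma$ and $Z$ depend on the covariates. We show that $\varsigma$ is asymptotically nonrandom given the pilot sample.

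For a design $x=(X_i)_{i\le n}$, let $F_x(h)=\min_aF(h,a)$. Shrink $\mathcal E$ so that $\min F_x\le C$ on it, as Section B.3 allows. Take $x,x'\in\mathcal E$ differing in at most $\sqrt n(\log p)^{1/4}=o(n)$ observations.

For the same $(h,a)$, their imbalances differ by at most $C(\log p)^{1/4}$ in $\ell_\infty$. By (9), this is $o(1)$ in either norm $N_x$ or $N_{x'}$. By (8), their quadratic forms differ by $o(K)$ on $\mathcal U_x$. The logarithm of the sum defining $\mathcal U$ is convex and is at most $K$ at the origin. Hence $(1-o(1))\mathcal U_x\subset\mathcal U_{x'}$. Therefore, uniformly in $h$,

$$
F_{x'}(h)\le(1+o(1))F_x(h)+o(1),
$$

and the same holds with $x$ and $x'$ exchanged.

Because of the term $\eta$ under the root in (4), $F_x$ is uniformly strongly convex on $[-M,M]^n$ in the norm $|h|_2/\sqrt n$. So the two minimizers are $o(1)$ apart in that norm, and $\varsigma(x)-\varsigma(x')=o(1)$.

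Let $\varsigma_0$ be a median of $\varsigma$ given $\mathcal E$ and the pilot. The sets $\mathcal E\cap\{\varsigma\le\varsigma_0\}$ and $\mathcal E\cap\{\varsigma\ge\varsigma_0\}$ each have probability at least $1/3$. Apply the bounded-differences inequality to the Hamming distance from each set. With high probability, the design is within $\sqrt n(\log p)^{1/4}$ of both. Thus $\varsigma=\varsigma_0+o_P(1)$.

Given the design, $Z'$ has bounded independent summands and variance $\varsigma_0^2+o_P(1)$, by (7). So the characteristic function of $Z+Z'$ given the pilot differs by $o_P(1)$ from that of a centered normal law with variance $V+\varsigma_0^2$. Finally,

$$
\hat F=z\sqrt{V+\eta+\varsigma_0^2}+(1+2\eta)\kappa\hat r+o_P(1).
$$

Since $V+\varsigma_0^2\le C$ and $\eta>0$, (13) shows that each one-sided error has limit superior strictly below $\alpha$. ∎

## Appendix C. Proof of Theorem 4.3

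We move from $\tilde P$ into $\mathcal P_n$ by random steps, adding one coordinate at a time. The prior $\Pi$ is the distribution of the final law. Every law visited has the form $P[\rho,\Delta]$ with

$$
\|\rho-1\|_\infty+\|\Delta\|_\infty\le C/\sqrt{\log p}=o(\epsilon_n), \tag{14}
$$

as we check below.

At the current law $P=P[\rho,\Delta]$, put $\chi=w\varepsilon/(1+\Delta w\varepsilon)$. Then $\chi$ is bounded, $\mathbb E_P[\chi\mid X]=0$, and $\mathbb E_P[\chi^2\mid X]=(1+o(1))w$. For functions $A,\Delta'$ of $X$ with $\mathbb E_PA=0$,

$$
\frac{dP[\rho(1+A),\Delta+\Delta']}{dP}=(1+A)(1+\Delta'\chi).
$$

A step draws an index $k$ and moves to $P_k=(1+\psi_k)P$. Its *cost* is $\mathrm{TV}(P^n,\mathbb E_kP_k^n)$. By convexity and the triangle inequality, the total variation distance in the theorem is at most the sum, over steps, of the largest possible cost. Put $\Gamma_{kl}=\mathbb E_P[\psi_k\psi_l]$. For independent draws $k,l$, the chi-square bound gives

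$$
4\,\mathrm{cost}^2\le\mathbb E_{k,l}(1+\Gamma_{kl})^n-1. \tag{15}
$$

### C.1 Replacing the Dense Linear Part

Assume $\delta\ne0$. Take $s_1=\lfloor\eta s/4\rfloor$ steps, and put $\tau=|\delta|_1/s_1\to0$. In each step, draw $k$ with probability $\varpi_k=|\delta_k|/|\delta|_1$ and use

$$
A=0,\qquad\Delta'=n^{-1/2}\{\tau\operatorname{sign}(\delta_k)X_k-X^\top\delta/s_1\}.
$$

Throughout, $\|\Delta\|_\infty\le C(1+|\delta|_1)/\sqrt n$, so (14) holds.

We have $\mathbb E_k\psi_k=0$ and $n|\Gamma_{kl}|\le C\tau^2\le1$. So the right side of (15) is at most $n^2\mathbb E_{k,l}\Gamma_{kl}^2$. Now $\mathbb E_{k,l}\Gamma_{kl}^2$ is the squared Hilbert–Schmidt norm of the covariance operator of the random element $n^{-1/2}\tau\operatorname{sign}(\delta_k)X_k\chi$ of $L_2(P)$. That operator is dominated by the uncentered second-moment operator.

The matrix $\Lambda=\mathbb E_P[\chi^2XX^\top]$ has bounded operator norm. Hence

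$$
4\,\mathrm{cost}^2\le\tau^4\sum_{k,l}\varpi_k\varpi_l\Lambda_{kl}^2\le\tau^4\sum_k\varpi_k^2\sum_l\Lambda_{kl}^2\le\frac{C\tau^4}{|\delta|_1^2}.
$$

The total cost is at most $Cs_1\tau^2/|\delta|_1=C\tau\to0$.

These steps replace $\delta$ by a random $s_1$-sparse vector $\delta'$ with mean $\delta$. For $|v|_2\le C$,

$$
\mathrm{Var}(v^\top\delta')\le\tau\sum_k|\delta_k|v_k^2\to0.
$$

Taking $v=\mathbf e_j$ and $v=\mathbb E_{\tilde P}X$ shows that the coefficient and the ATE change by $o(n^{-1/2})$ in probability.

### C.2 Replacing the Nonlinear Part

If $\|g\|\to0$, remove $g/\sqrt n$ in one deterministic step. By (15), the cost is $O(\|g\|)$, and the ATE changes by $o(n^{-1/2})$. This covers Assumption 2.3(a). Arguing along subsequences, we may now assume (b) and that $\|g\|$ is bounded away from zero.

Take $s_2=\lceil(1-\eta/2)s\rceil$ steps. Define $\tau_1,\tau_2>0$ by

$$
\tau_1\tau_2=\frac1{s_2\sqrt n},\qquad\tau_1\|g\|=\tau_2/\bar\sigma.
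$$

Apply Lemma A.1(3) to $g^2-\|g\|^2$ and to $w-\mathbb E_0w$. It gives a set $\mathcal I$ of at least $p/2$ coordinates, excluding $j$, on which uniformly

$$
\mathbb E_0[g^2X_k^2]=\|g\|^2+o(1),\qquad\mathbb E_0[wX_k^2]=\bar\sigma^{-2}+o(1).
$$

In each step, draw $k$ uniformly from $\mathcal I$. With $m_k=\mathbb E_P[gX_k]$, use

$$
A_k=\tau_1(gX_k-m_k),\qquad\Delta'_k=\tau_2X_k-\tau_1\tau_2g.
$$

After $s_2$ steps, $g/\sqrt n$ has been removed. The CATE is then linear, with at most $|\beta_0|_0+s_1+s_2\le s$ nonzero coefficients. Since $s_2(\tau_1+\tau_2)\le C(s/\sqrt n)^{1/2}\le C/\sqrt{\log p}$, (14) holds. So the final law belongs to $\mathcal P_n$.

*Size of a step.* Because $\mathbb E_P[\chi\mid X]=0$,

$$
n\Gamma_{kk}=(1+o(1))\,n\big(\tau_1^2\|g\|^2+\tau_2^2/\bar\sigma^2\big)=(2+o(1))\frac{\sqrt n\|g\|}{\bar\sigma s_2}\le(2-\eta+o(1))\log p. \tag{16}
$$

Expanding the product gives

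$$
\psi_k=A_k(1-\tau_1\tau_2g\chi)+\tau_2(1-\tau_1m_k)X_k\chi+\tau_1\tau_2g\chi(X_k^2-1).
$$

By Lemma A.1 and Assumption 2.2 for diagonal matrices, $\|\sum_kv_k\psi_k\|\le C(\tau_1+\tau_2)|v|_2$. Thus $\|\Gamma\|_{\rm op}\le1$ for large $n$. Each row of $\Gamma$ therefore has at most $n^{10}$ entries exceeding $n^{-5}$.

*Cost of a step.* Let $L_k=dP_k^n/dP^n$ and $x=\eta/8$. Since $\|\psi_k\|_\infty\to0$,

$$
\mathbb E_P(1+\psi_k)^{1+x}\le1+(1+o(1))\,x(1+x)\Gamma_{kk}/2.
$$

Markov's inequality and (16) give

$$
P_k^n(L_k>p^{1-\eta/4})\le p^{-x(1-\eta/4)+x(1+x)(1-\eta/2)+o(1)}\le p^{-\eta^2/64+o(1)}.
$$

Let $\bar L=|\mathcal I|^{-1}\sum_{k\in\mathcal I}L_k1\{L_k\le p^{1-\eta/4}\}$. Under $P^n$, we have $1-\mathbb E\bar L\le p^{-\eta^2/64+o(1)}$.

To bound the second moment, use $\mathbb EL_kL_l=(1+\Gamma_{kl})^n$ when $\Gamma_{kl}\le n^{-5}$, and use the truncation for the other pairs. This gives

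$$
\mathbb E\bar L^2\le(1+n^{-5})^n+2n^{10}p^{-\eta/4}.
$$

Every fixed negative power of $p$ is smaller than every fixed negative power of $n$. Hence the cost is at most $\mathbb E|\bar L-1|+1-\mathbb E\bar L=O(n^{-2})$. The total cost is $O(s/n^2)\to0$.

*The targets.* Coefficient $j$ does not change. Under every law visited, the ATE equals $\mathbb E_P[f_0+\varepsilon]$, so a step changes it by $\mathbb E_P[\psi_k(f_0+\varepsilon)]$. Since $\|\Gamma\|_{\rm op}\le1$, the squares of these numbers sum over $k$ to at most $C$. The expected absolute change over all steps is at most $Cs/\sqrt p=o(n^{-1/2})$. ∎

## Appendix D. Proof of Theorem 4.4

### D.1 Sufficiency

Deleting the second term of (2) changes $\mathcal L(\lambda)$ by $O(\kappa)=o(1)$, uniformly in $\lambda$. Without that term, the minimizer at $\lambda=0$ is $wX^\top\Theta\mathbf e_j$. The value is $z\sqrt{\Theta_{jj}}$, and the multiplier is $c\,\Theta\mathbf e_j$. Theorem 4.1 gives the stated upper bound. Under compressibility, Lemma A.3 gives the matching lower bound.

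### D.2 Linear Estimators

Split the data into two halves of size $n_1=\lfloor n/2\rfloor$. Use $\hat Q=Q(O;\mu_0,\pi_0)$, so that $B=0$ on $\mathcal P_n$. Put $M_n=\min(\kappa^{-1/2},\epsilon_n^{-1})\to\infty$.

For $|v|_2\le C$, let $h_v=wX^\top\Theta v$. On either half, choose weights $\gamma_i$ that minimize $|n_1^{-1}\sum_i\gamma_iX_i-v|_\infty$ subject to

$$
\big|\gamma_i-h_v(X_i)1\{|h_v(X_i)|\le M_n\}\big|\le M_n^{-1/2}.
$$

By Lemma A.1, a correction of size $O(1/M_n+\epsilon_n)$ balances the truncated function exactly under $P$. By Hoeffding's inequality, the minimum thus has mean square at most $CM_n^2\log p/n$.

Compute $\bar\beta$ on the same half as in Section 3.3, and set

$$
\check\beta(v)=v^\top\bar\beta+n_1^{-1}\sum_i\gamma_i(\hat Q_i-X_i^\top\bar\beta).
$$

Let $\mathcal E''$ be the high-probability event on which (10) holds with $n_1$ in place of $n'$. It does not depend on $v$. Uniformly in $v$ and $P\in\mathcal P_n$,

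$$
\sqrt{n_1}\{\check\beta(v)-v^\top\beta_P\}=Z(v)+R(v),\qquad\mathbb E[R(v)^2;\mathcal E'']\le C/M_n+CM_n^2\kappa^2\to0. \tag{17}
$$

Here $Z(v)=n_1^{-1/2}\sum_ih_v(X_i)\hat\varepsilon_i$. Its summands have bounded fourth moments, and $\mathrm{Cov}(Z(v),Z(v'))=v^\top\Theta v'+o(1)$.

### D.3 Necessity

Suppose that $\Theta\mathbf e_j$ is not $s^2$-compressible. By a diagonal argument, there are constants $c_1,c_2>0$ and a subsequence with the following property. Setting to zero the $\lceil c_1s^2\rceil$ entries of $\Theta\mathbf e_j$ that are largest in absolute value leaves a vector $a$ with

$$
|a|_2^2\ge c_2,\qquad|a|_\infty\le C/s.
$$

For a constant $\omega>0$, define

$$
\phi(y)=\frac1\omega\int_0^\omega e^{x^2/2}\cos(xy)\,dx.
$$

For a standard normal variable $\mathcal Z$, we have $\mathbb E\phi(y+\mathcal Z)=\sin(\omega y)/(\omega y)$. Both $\phi(y)$ and $y\phi(y)$ are bounded with bounded derivatives; for the latter, integrate by parts.

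Put $b=\sqrt{n_1}\beta_P$. From the first half, compute $\phi_k=\phi\big(\sqrt{n_1/\Theta_{kk}}\,\check\beta(\mathbf e_k)\big)$. We claim that, with $C_1$ independent of $\omega$,

$$
\sum_ka_k^2\phi_k=|a|_2^2+o_P(1),\qquad\Big|\sum_ka_kb_k\phi_k\Big|\le C_1/\omega+o_P(1). \tag{18}
$$

Both sums have the form $\sum_kd_kF_k\big(Z(\mathbf e_k)+R(\mathbf e_k)\big)$. In the first, $d_k=a_k^2$ and $F_k(x)=\phi((b_k+x)/\sqrt{\Theta_{kk}})$. In the second, $d_k=a_k1\{b_k\ne0\}$ and $F_k$ has an extra factor $b_k$. In both cases, $|d|_1\le C$ and $|d|_2\to0$. Writing $b_k=(b_k+x)-x$ shows that

$$
|F_k(x)|+|F_k'(x)|\le C_\omega(1+|x|),\quad\text{uniformly in }b_k.
$$

So (17) allows us to drop $R(\mathbf e_k)$.

By the central limit theorem and the fourth-moment bound, the means and pairwise covariances of the $F_k(Z(\mathbf e_k))$ are uniformly within $o(1)$ of their values for a Gaussian vector with covariance $\Theta$. For a Gaussian pair, the correlation of any two functions is at most the absolute correlation of the pair. The variance of the sum is therefore at most

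$$
o(1)+C_\omega\sum_{k,l}|d_kd_l\Theta_{kl}|\le o(1)+C_\omega|d|_1|d|_2\to0.
$$

It remains to compute the Gaussian means. In the first sum, each null coordinate has mean one, and the other coordinates have total weight at most $s|a|_\infty^2\to0$. In the second, each mean is at most $\sqrt{\Theta_{kk}}/\omega$ in absolute value. This proves (18).

Now put $v=\mathbf e_j-\tau(a_k\phi_k)_k$ for a constant $\tau>0$. Since $a_k\Theta_{kj}=a_k^2$, (18) shows that, for small $\tau$ and with high probability,

$$
v^\top\Theta v\le\Theta_{jj}-2\tau\sum_ka_k^2\phi_k+C_\omega\tau^2\le\Theta_{jj}-\tau c_2.
$$

Compute $\check\beta(v)$ on the second half. Add independent centered Gaussian noise with variance $(\Theta_{jj}-\tau c_2-v^\top\Theta v)_+/n_1$. Let $\hat\theta$ be the average of the result and the first-half estimate $\check\beta(\mathbf e_j)$.

By (17) and (18), $\sqrt n(\hat\theta-\beta_{P,j})$ is the sum of two terms. One is asymptotically centered normal with variance $\Theta_{jj}-\tau c_2/2$. The other is at most $\tau C_1/\omega+o_P(1)$ in absolute value. These statements are uniform over $\mathcal P_n$. Hence, along the subsequence,

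$$
\sqrt nR_n^*\le z\sqrt{\Theta_{jj}}-\tau\Big(\frac{zc_2}{4\sqrt{\Theta_{jj}}}-\frac{C_1}\omega\Big)+o(1).
$$

Choose $\omega$ large and then $\tau$ small. The improvement over $z\sqrt{\Theta_{jj}}$ is then bounded away from zero, which proves necessity. ∎
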